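# NONCONVERGENCE OF RESOLVENTS OF ACCRETIVE OPERATORS UNDER THE RANGE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an accretive operator with $A^{-1}0\ne\emptyset$ in a uniformly convex and uniformly smooth Banach space. The standard strong convergence theorems for its resolvents $J_t$, and for the schemes of Browder and Halpern type, assume a closed convex set $C$ with $\overline{D(A)}\subset C\subset\cap_{\lambda>0}R(I+\lambda A)$. We show that the range condition $\overline{D(A)}\subset\cap_{\lambda>0}R(I+\lambda A)$ cannot replace this assumption, even for weak convergence. On a separable Hilbert space with a uniformly convex and uniformly smooth norm arbitrarily close to the original one, we construct such an operator satisfying the range condition, and a point $x\in\overline{D(A)}$, for which $J_tx$ has no strong cluster point and no weak limit as $t\to\infty$. The Browder type sequence then exists and has no strongly convergent subsequence whenever $\alpha_n\to0$ and $\alpha_n/\lambda_n\to0$. For $\lambda_n=1$ and $\alpha_n=(n+1)^{-\gamma}$, $0<\gamma\le1$, the Halpern type sequence also exists, and neither sequence converges weakly.

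*Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B03.

*Key words and phrases.* Accretive operator, range condition, resolvent, duality mapping, counterexample.

## 1. Introduction

Let $E$ be a real Banach space and let $A\subset E\times E$ be an accretive operator with $A^{-1}0\neq\emptyset$ and resolvents $J_t=(I+tA)^{-1}$. Reich [11] proved that if $E$ is uniformly smooth and $A$ is m-accretive, then for every $x\in E$, $J_tx$ converges strongly to a zero of $A$ as $t\to\infty$. Takahashi and Ueda [14] extended this theorem by working on a closed convex subset of $E$. Later, Kamimura and Takahashi [8] studied the iteration of Halpern type [6],

$$x_1=x,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n\quad(n\in\mathbf N).\tag{1}$$

Nakajo [10] studied both (1) and the scheme of Browder type [5],

$$x_n=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n\quad(n\in\mathbf N).\tag{2}$$

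He assumed that $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, and that $x$ lies in a closed convex set $C$ with

$$\overline{D(A)}\subset C\subset\cap_{\lambda>0}R(I+\lambda A).\tag{3}$$

He obtained strong convergence of (2) when $\alpha_n\to0$ and $\alpha_n/\lambda_n\to0$. He obtained that of (1) when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\lambda_n>0$ and both parameter sequences have bounded variation. Aoyama and Toyoda [1] removed the variation conditions, and Sipoş [12] gave a quantitative form of Reich's theorem in uniformly convex and uniformly smooth spaces. These results also use a convex set on which the resolvents are defined.

The usual hypothesis in the theory of nonlinear semigroups is the weaker *range condition*

$$\overline{D(A)}\subset\cap_{\lambda>0}R(I+\lambda A).\tag{4}$$

Under (4), equation (2) still has a unique solution for every $x\in\overline{D(A)}$ (Lemma 2.1). In a Hilbert space, (4) also suffices for convergence, because $A$ has a maximal monotone extension. So one may ask whether the convex set is needed in Banach spaces.

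We show that it is. To our knowledge, no counterexample under (4) has been given in the spaces considered in [10]. We construct a uniformly convex and uniformly smooth space in section 3, and an operator satisfying (4) in section 4. In section 5, we prove that $J_tx$ has no weak limit and that (2) fails to converge strongly for every parameter choice allowed in [10, Theorem 3.1]. In section 6, we prove that (1), with $\lambda_n=1$ and $\alpha_n=(n+1)^{-\gamma}$, $0<\gamma\le1$, is well defined and does not converge weakly. The norm is built for this purpose, and we make no claim about $L^p$ with its usual norm.

The idea of moving slowly along a weakly null curve comes from the examples of Baillon [3] and Hundal [7]. The Gaussian curve below was used in this way by Bauschke and Tung [4]. Those examples concern processes without an anchor in Hilbert space, where $J_tx$ does converge. The additional ingredient here is a duality mapping that detects the order of two points on the curve.

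## 2. Preliminaries and Lemmas

Let $E$ be smooth. Its duality mapping $J$ is the derivative of $\|\cdot\|^2/2$, and $J(rw)=rJw$ for real $r$. An operator $A$ is accretive if $(b-b',J(y-y'))\ge0$ whenever $b\in Ay$ and $b'\in Ay'$. Its resolvents $J_t:R(I+tA)\to D(A)$ are then single valued and nonexpansive. A norm is uniformly smooth if and only if its dual norm is uniformly convex. See [13] for these facts.

**Lemma 2.1.** *Let $A$ be accretive, $0<\alpha<1$, $\lambda>0$ and $x\in R(I+(\lambda/\alpha)A)$. Then $z=\alpha x+(1-\alpha)J_{\lambda/\alpha}x$ is the unique element of $R(I+\lambda A)$ satisfying $z=\alpha x+(1-\alpha)J_\lambda z$.*

*Proof.* If $z=\alpha x+(1-\alpha)y$, then $z-y\in\lambda Ay$ is equivalent to $x-y\in(\lambda/\alpha)Ay$. □

**Lemma 2.2.** *Let $D$ be a nonempty closed subset of a smooth space $E$ and let $f:D\to[0,\infty)$. For $y\in D$, let $Ay$ consist of all $b\in E$ such that*

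$$(b,J(q-y))\le f(q)-f(y)\quad(\forall q\in D),\tag{5}$$

*and let $Ay=\emptyset$ for $y\notin D$. Then $A$ is accretive and $A^{-1}0$ is the set of minimizers of $f$. If $D\subset\cap_{t>0}R(I+tA)$, then $\overline{D(A)}=D$.*

*Proof.* Adding two instances of (5) gives accretivity. The assertion on $A^{-1}0$ is clear. For $a\in D$, (5) with $y=J_ta$ and $q=a$ gives $\|a-J_ta\|^2\le tf(a)$, which tends to $0$ as $t\to0$. □

When we renorm a Hilbert space $(X,|\cdot|)$, we identify its dual with $X$ through the inner product $(\cdot,\cdot)$. The next lemma is an analogue, for norms, of the convex extension theorems in [2].

**Lemma 2.3.** *Let $S=-S$ be a nonempty subset of the unit sphere of a Hilbert space $X$. Let $\Phi:S\to X$ be odd and Hölder continuous, and suppose that $|(\Phi(w),w')|\le K|w-w'|^2$ for some $K$ and all $w,w'\in S$. Let $0<\delta\le1$. Then, for every sufficiently small $\varepsilon>0$, there is a uniformly convex and uniformly smooth norm with*

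$$(1+\delta)^{-1}|\cdot|\le\|\cdot\|\le(1+\delta)|\cdot|\quad\text{and}\quad Jw=w+\varepsilon\Phi(w)\quad(\forall w\in S).$$

*Proof.* Write the Hölder exponent as $2/r$ with $r\ge2$, and put $G(w)=w+2\varepsilon\Phi(w)$. For small $\varepsilon$ and $w,w'\in S$, we have

$$|G(w)|\le1+\delta,\qquad(G(w),w)=1,\qquad(G(w'),w)\le1-\tfrac14|w-w'|^2.$$

If $c=(G(w'),w)\ge0$, it follows that

$$|G(w')-cG(w)|\le|G(w')-G(w)|+2(1-c)\le K'(1-c)^{1/r},$$

with $K'$ independent of $w,w'$. Let $\beta=\min\{\delta/3,1/K'\}$ and

$$N_w(z)=\big(|(z,w)|^r+\beta^r|z-(z,w)G(w)|^r\big)^{1/r}.$$

Then $N_w(G(w'))^r\le c^r+1-c\le1$. Replacing $w'$ by $-w'$ shows that $N_w(G(w'))\le1$ also when $c<0$. Moreover,

$$(2+1/\beta)^{-1}|z|\le N_w(z)\le(1+\delta)|z|.$$

Let $N^*$ be the supremum of the norms $N_w$ $(w\in S)$ and $|\cdot|/(1+\delta)$. By the parallelogram law and $r\ge2$, every norm $p$ in this family satisfies

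$$p\Big(\frac{z+z'}2\Big)^r+p\Big(\frac{z-z'}2\Big)^r\le\frac{p(z)^r+p(z')^r}2.$$

As these norms are uniformly equivalent, $N^*$ is uniformly convex. Its dual norm $N$ is therefore uniformly smooth. For $w\in S$, we have $N(w)\le1$, $N^*(G(w))\le1$ and $(G(w),w)=1$. Hence $G(w)$ is the derivative of $N^2/2$ at $w$.

Put $\|w\|^2=(|w|^2+N(w)^2)/2$. This norm is uniformly smooth because both summands are, and uniformly convex because of the Hilbert summand. It satisfies the stated bounds, and $Jw=(w+G(w))/2$ on $S$. □

## 3. The Space

Let $H=L^2(\mathbf R)$ and define $u(\tau)\in H$ by $u(\tau)(r)=(2/\pi)^{1/4}e^{-(r-\tau)^2}$. Put $k(d)=e^{-d^2/2}$ and $[d]=\min\{|d|,1\}$. Then

$$(u(\sigma),u(\tau))=k(\sigma-\tau),\qquad\tfrac13[d]^2\le1-k(d)\le[d]^2.$$

The curve $u$ is smooth, each of its derivatives has constant norm, and $(u(\tau),u'(\tau))=0$. Its points are linearly independent, and $u(\tau)\to0$ weakly as $\tau\to\infty$. For $h=\rho'u(\sigma)-\rho u(\tau)$ with real $\rho,\rho'$ and $d=\sigma-\tau$, we have

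$$|h|^2=(\rho'-\rho)^2+2\rho\rho'(1-k(d))\ge\tfrac13[d]^2(\rho^2+\rho'^2).\tag{6}$$

Let $Z_0$ be the set of these vectors $h$ with $\rho,\rho'\ge0$. We call $\sigma,\tau$ the nodes of $h$. Put $\omega(\tau)=1+\frac1{70}\sin^2\tau$ and

$$\begin{aligned}\varphi(h)&=(\rho'-\rho)_+\,\omega(\sigma)-(\rho-\rho')_+\,\omega(\tau),\\ \psi(h)&=\operatorname{sgn}(d)\min\{\rho,\rho'\}(1-k(d)).\end{aligned}$$

The representation of $h$ is unique unless $h$ has the form $cu(\xi)$. In that case every representation gives $\varphi(h)=c\,\omega(\xi)$ and $\psi(h)=0$. So $\varphi$ and $\psi$ are well defined. They are odd and positively homogeneous, with $|\varphi(h)|\le2|h|$ and $|\psi(h)|\le|h|$.

**Lemma 3.1.** *The functions $\varphi$ and $\psi$ are Hölder continuous on bounded subsets of $Z_0$.*

*Proof.* By homogeneity, it suffices to compare unit vectors $h,\tilde h$ with $|h-\tilde h|=\eta^{10}$, where $\eta>0$ is small. All implied constants below are absolute.

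The function $r\mapsto(u^{(j)}(\xi),u(\xi+r))$ is $k(r)$ times a monic polynomial of degree $j$. So, for every $\xi$ and every polynomial $p$ of degree at most $3$ with coefficients $O(1)$, there is $w\in H$ with

$$|w|=O(1),\qquad(w,u(\xi+r))=p(r)k(r)\quad(\forall r\in\mathbf R).\tag{7}$$

*Case 1: one of $|\psi(h)|,|\psi(\tilde h)|$, say the first, is at least $\eta$.* By (6), $\psi(h)^2\le[d]^2$. Hence $[d]\ge\eta$ and $\eta\le\rho,\rho'\le2/\eta$. Let $\tilde\sigma,\tilde\tau$ be the nodes of $\tilde h$. Use (7) with $\xi=\tau$ and

$$p(r)=\prod_{j=1}^3\frac{r-r_j}{\max\{1,|r_j|\}},\qquad(r_1,r_2,r_3)=(\sigma-\tau,\tilde\sigma-\tau,\tilde\tau-\tau).$$

This gives

$$\rho\,[d]\,[\tilde\sigma-\tau]\,[\tilde\tau-\tau]=|(w,h-\tilde h)|=O(\eta^{10}).$$

So $\tilde h$ has a node $\tau^*=\tau+O(\eta^4)$. Similarly, it has a node $\sigma^*=\sigma+O(\eta^4)$. The difference $\sigma^*-\tau^*$ has the sign of $d$ and modulus at least $\eta/2$. Write $\tilde h=b'u(\sigma^*)-bu(\tau^*)$ with real $b,b'$. Then

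$$|(b'-\rho')u(\sigma^*)-(b-\rho)u(\tau^*)|=O(\eta^3),$$

and (6) gives $|b-\rho|+|b'-\rho'|=O(\eta^2)$. In particular, $b,b'>0$. The definitions now show that both $\varphi$ and $\psi$ change by $O(\eta^2)$.

*Case 2: $|\psi(h)|,|\psi(\tilde h)|<\eta$.* Only $\varphi$ needs to be estimated. Let $\xi$ be a node of $h$ with the larger of the coefficients $\rho,\rho'$, and let $\mu=\rho'-\rho$. Then $|\mu|\le1$, $\varphi(h)=\mu\,\omega(\xi)$ and

$$h=\mu u(\xi)+\min\{\rho,\rho'\}(u(\sigma)-u(\tau)).$$

By Taylor's formula, $u(\sigma)-u(\tau)$ is within $O([d]^2)$ of a multiple of $u'(\xi)$. Thus $h=\mu u(\xi)+\mu'u'(\xi)+O(\eta)$ for some $\mu'$. The same holds for $\tilde h$, with data $\tilde\xi,\tilde\mu,\tilde\mu'$.

We may assume $|\mu|\ge|\tilde\mu|$. If $|\mu|\le\eta^{1/4}$, both values of $\varphi$ are $O(\eta^{1/4})$. Otherwise, put $l=\tilde\xi-\xi$ and use (7) with

$$p(r)=(r-l)^2(2r+l)/\max\{1,|l|\}^3.$$

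Then $w$ is orthogonal to $u'(\xi)$, $u(\tilde\xi)$ and $u'(\tilde\xi)$. So $|\mu|[l]^3=O(\eta)$, and $l=O(\eta^{1/4})$. Since $\mu=(h,u(\xi))+O(\eta)$, and likewise for $\tilde\mu$, we get $\mu-\tilde\mu=O(\eta^{1/4})$. Hence $\varphi(h)-\varphi(\tilde h)=O(\eta^{1/4})$. □

Let $X=H\oplus\mathbf R^4$ be the Hilbert sum, where $\mathbf R^4$ has the orthonormal basis $e_0,e_1,e_2,e_3$. Put

$$v_1=u(-1)+e_1,\qquad s(w)=(w,e_1),\qquad\Pi w=w-s(w)v_1,$$

$$Z=Z_0+\mathbf Re_0,\qquad Y=\{w:|\Pi w|\le|s(w)|/2\},\qquad W=(Z+\mathbf Rv_1)\cup Y.$$

Define $\Phi$ on $Z$ by

$$\Phi(h+\zeta e_0)=\varphi(h)e_3-(\psi(h)+\zeta/10)e_2.$$

Extend it to $W$ by $\Phi(w)=(1-|s(w)|/|\Pi w|)\Phi(\Pi w)$ if $|\Pi w|>|s(w)|$, and by $\Phi(w)=0$ otherwise. Then $\Phi=0$ on $Y$, and for $z\in Z$ and $r\in\mathbf R$,

$$|\Phi(z+rv_1)|\le3|z|,\qquad|\Phi(z+rv_1)-\Phi(z)|\le3|r|.\tag{8}$$

**Lemma 3.2.** *Let $0<\delta\le1$. For every sufficiently small $\varepsilon>0$, there is a uniformly convex and uniformly smooth norm on $X$, within a factor $1+\delta$ of $|\cdot|$, such that*

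$$Jw=w+\varepsilon\Phi(w)\quad(\forall w\in W).\tag{9}$$

*Proof.* Let $S$ be the set of unit vectors of $W$, and put $\chi(w)=|\Pi w|-|s(w)|$. The cutoff factor in $\Phi$ equals $\chi(w)_+/\max\{|\Pi w|,|s(w)|\}$, which is Lipschitz on the unit sphere and vanishes on $Y$. So $\Phi$ is Hölder continuous on $S$ by Lemma 3.1.

Suppose $w,w'\in S$ and $(\Phi(w),w')\ne0$. Then $\chi(w)>0$. Also $w'\in Y$, because $Z+\mathbf Rv_1$ is orthogonal to $e_2,e_3$. Hence $|s(w')|\ge1/2$ and $\chi(w')\le-1/4$. So $|w-w'|$ is bounded below by a positive constant. Lemma 2.3 therefore applies, and (9) follows by homogeneity. □

## 4. The Operator

For $\sigma\ge0$, put

$$\kappa(\sigma)=k(\sigma+1),\qquad m(\sigma)=\exp\Big(-\int_0^\sigma\frac{dr}{\kappa(r)}\Big),\qquad g(\sigma)=\int_\sigma^\infty\kappa(r)m(r)\,dr.$$

These functions are positive and decreasing. Since $\kappa m=-\kappa^2m'$, we have $g\le\kappa^2m\le1$. Let

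$$\Gamma=\{\rho u(\tau)+\zeta e_0:\tau\ge0,\ \rho\ge0,\ \rho^2\le\zeta\le1\},\qquad o=u(0)+e_0.$$

The set $\Gamma$ is closed, since $u(\tau)\to0$ weakly, and $\Gamma-\Gamma\subset Z$. Define $f(\rho u(\tau)+\zeta e_0)=\rho g(\tau)$. From $|g(\sigma)-g(\tau)|\le[\sigma-\tau]$ and (6), we get

$$|f(q)-f(y)|\le3|q-y|\quad(q,y\in\Gamma).\tag{10}$$

For $q=\rho u(\tau)+\zeta e_0\in\Gamma$, we have

$$(u(-1),o-q)=(1-\rho)\kappa(0)+\rho(\kappa(0)-\kappa(\tau)),\qquad|o-q|\le3(1-\rho)+2\rho[\tau].$$

As $\kappa'(0)<0$, there is an absolute constant $c_0>0$ with

$$(u(-1),o-q)\ge c_0|o-q|\quad(q\in\Gamma).\tag{11}$$

Fix $\delta\in(0,1]$ and then $\varepsilon\le\min\{1/6,c_0/3\}$ as in Lemma 3.2. From now on, $E$ is $X$ with the resulting norm.

Put $v_2=v_1+e_2/2$ and $v_3=v_1+e_3/2$, so that $2\le(v_i,v_j)\le9/4$ for all $i,j$. Let $\Lambda$ be the polygonal arc with successive vertices

$$o,\qquad o+4v_1,\qquad o+4v_1+\frac{60}\varepsilon v_2,\qquad x=o+4v_1+\frac{60}\varepsilon v_2+\frac2\varepsilon v_3.$$

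It meets $\Gamma$ only at $o$. Put $M_0=6/c_0$ and $M=6+9M_0+6|x|$, and define $f$ on $\Lambda$ by

$$f(o+s_1v_1+s_2v_2+s_3v_3)=g(0)+M(s_1+2s_2+4s_3).$$

Let $D=\Gamma\cup\Lambda$ and let $A$ be the operator of Lemma 2.2.

We have $\Lambda-\Lambda\subset Y$. Let $p\in\Lambda$ and $q\in\Gamma$. If $p$ is on the first segment, then $p-q=(o-q)+s(p)v_1\in Z+\mathbf Rv_1$. Otherwise $p-q\in Y$, because $|o-q|\le2$. In both cases, (8) and (9) give

$$|\Phi(p-q)|\le3|o-q|,\qquad|J(p-q)-J(o-q)|\le2s(p).\tag{12}$$

For $a\in X$, write $\ell_i=\varepsilon(a,e_i)$ $(i=2,3)$. We call $a$ *admissible* if $\ell_2,\ell_3\ge0$ and its $H$-component is a nonzero vector $\sum_{j=0}^2\theta_ju(\xi_j)$ with

$$\theta_j\ge0,\qquad\xi_0=-1,\quad\xi_1=0,\quad\xi_2\ge0,\qquad\theta_0\ge\ell_2+2\ell_3.$$

For such $a$ and $t>0$, put $V(\sigma)=(a,u(\sigma))-tg(\sigma)$ for $\sigma\ge0$.

**Lemma 4.1.** *Let $a$ be admissible and $t>0$. If $\xi_2=0$ or $V'(\xi_2)\ge0$, there is $\tau$ such that*

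$$\tau\ge\xi_2,\qquad V'(\tau)\le0,\qquad\tau V'(\tau)=0.\tag{13}$$

*For every $\tau$ satisfying (13), the following hold, where $d=\sigma-\tau$:*

(i) $V(\tau)\ge\sum_j\theta_jk(\tau-\xi_j)\{1-\kappa(\tau)(\tau-\xi_j)\}$, *and each expression in braces is at least $1/3$;*

(ii) $V(\sigma)\le V(\tau)k(d)$ *for $\sigma\ge\tau$;*

(iii) $V(\sigma)\le V(\tau)k(d)-\theta_0(1-k(d))$ *for $0\le\sigma<\tau$.*

*Proof.* Each ratio $k(\sigma-\xi_j)/\kappa(\sigma)$ is nondecreasing, and

$$V'(\sigma)=t\kappa(\sigma)m(\sigma)-\sum_j\theta_j(\sigma-\xi_j)k(\sigma-\xi_j).$$

So $V'/\kappa\to-\infty$, and $\tau$ exists. Assertion (i) follows from $V'(\tau)\le0$, $g\le\kappa^2m$ and $(\tau+1)\kappa(\tau)\le e^{-1/2}$.

Put $B(\sigma)=\sum_j\theta_j(\tau-\xi_j)k(\sigma-\xi_j)/\kappa(\sigma)$. This function is nondecreasing, $B\ge\theta_0$, and

$$V'(\sigma)+d\,V(\sigma)=\kappa(\sigma)\{tm(\sigma)-B(\sigma)\}-d\,t\,g(\sigma).$$

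By (13), $tm(\tau)\le B(\tau)$, with equality if $\tau>0$. For $\sigma\ge\tau$, the right side above is therefore nonpositive. Thus $V(\sigma)/k(\sigma-\tau)$ is nonincreasing there, which proves (ii). For $0\le\sigma<\tau$, the right side is at least

$$\kappa(\sigma)B(\tau)\Big(\frac{m(\sigma)}{m(\tau)}-1\Big)\ge\theta_0\kappa(\sigma)\int_\sigma^\tau\frac{dr}{\kappa(r)}\ge-\theta_0d.$$

So $(V(\sigma)+\theta_0)/k(\sigma-\tau)$ is nondecreasing on $[0,\tau]$, which proves (iii). □

Given $\tau$ as in (13), put

$$P_1=V(\tau)+\ell_3\omega(\tau)\ge\ell_3,\qquad P_2=(a,e_0)-\ell_2/10.$$

Let $(\rho,\zeta)$ be the Euclidean projection of $(P_1,P_2)$ onto the convex set $\{\rho^2\le\zeta\le1\}$. There are Lagrange multipliers $\nu,\nu'\ge0$ with

$$P_1=(1+2\nu)\rho,\qquad P_2=\zeta-\nu+\nu',\qquad\nu(\zeta-\rho^2)=\nu'(1-\zeta)=0.\tag{14}$$

In particular, $\rho\ge0$.

**Lemma 4.2.** *Let $a$ be admissible and $t>0$, and let $\tau,\rho,\zeta,\nu$ be as in (13) and (14). Suppose that*

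$$2\ell_3\le\rho\ell_2,\qquad\ell_3\le70\nu\rho,\qquad6+\frac6t\inf_{q\in\Gamma}|a-q|\le M.\tag{15}$$

*Then $a\in R(I+tA)$ and $J_ta=\rho u(\tau)+\zeta e_0$.*

*Proof.* Put $y=\rho u(\tau)+\zeta e_0$ and $b=(a-y)/t$. We verify (5).

First let $q=\rho'u(\sigma)+\zeta'e_0\in\Gamma$, $d=\sigma-\tau$ and $h=\rho'u(\sigma)-\rho u(\tau)$. By (9),

$$\begin{aligned}&(a-y,J(q-y))-t(f(q)-f(y))\\&\quad=\rho'V(\sigma)-\rho V(\tau)-\rho\rho'k(d)+\rho^2+(P_2-\zeta)(\zeta'-\zeta)+\ell_3\varphi(h)-\ell_2\psi(h).\end{aligned}$$

This equals $I_1+I_2+I_3$, where

$$\begin{aligned}I_1&=\rho'\{V(\sigma)-V(\tau)k(d)\}+\ell_3\omega(\tau)\rho'(1-k(d))-\ell_2\psi(h),\\I_2&=(P_1-\rho)(\rho'k(d)-\rho)+(P_2-\zeta)(\zeta'-\zeta),\\I_3&=\ell_3(\rho'-\rho)_+(\omega(\sigma)-\omega(\tau)).\end{aligned}$$

If $d\ge0$, then $I_1\le0$ by Lemma 4.1 (ii), since $\ell_3\omega(\tau)\rho'\le\ell_2\rho\rho'\le\ell_2\min\{\rho,\rho'\}$. If $d<0$, Lemma 4.1 (iii) gives

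$$I_1\le\rho'(1-k(d))(-\theta_0+2\ell_3+\ell_2)\le0.$$

By (14) and $\rho'^2\le\zeta'\le1$,

$$I_2\le2\nu\rho(\rho'k(d)-\rho)-\nu(\rho'^2-\rho^2)=-\nu|h|^2.$$

When $\rho'>\rho$, (6) gives $|h|^2\ge(\rho'-\rho)^2+\frac23\rho^2[d]^2$. Hence, by (15),

$$I_3\le\nu\rho(\rho'-\rho)_+[d]\le\nu|h|^2.$$

So the inequality in (5) holds for all $q\in\Gamma$.

For these $q$, we have $(q-y,J(q-y))=|q-y|^2$ and $|J(q-y)|\le2|q-y|$. Using (10), we obtain

$$|q-y|^2\le3t|q-y|+2|a-q||q-y|.$$

Thus $|a-y|\le3t+3|a-q|$ for all $q\in\Gamma$, and $2|b|\le M$ by (15). For $p\in\Lambda$, (12) now gives

$$(b,J(p-y))\le f(o)-f(y)+Ms(p)\le f(p)-f(y).\qquad\square$$

**Lemma 4.3.** *If $a\in\Lambda$ and $0<t\le s(a)/M_0$, then $a\in R(I+tA)$.*

*Proof.* Let $y$ minimize $\frac12|a-y|^2+tf(y)$ over $\Lambda$. Since $f$ increases along $\Lambda$, we have $s(y)\le s(a)$. So $b=(a-y)/t$ is a nonnegative combination of $v_1,v_2,v_3$ with coefficient sum $c=s(b)$. The numbers $\beta_i=(b,v_i)$ lie in $[2c,9c/4]$. Put $M_i=2^{i-1}M$ for $i=1,2,3$.

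If $\Lambda$ continues from $y$ in the direction $v_i$, minimality gives $\beta_i\le M_i$. Hence $\beta_j\le M_j$ for all $j\ge i$. If $\Lambda$ continues from $y$ in the direction $-v_i$, minimality gives $\beta_i\ge M_i$. Hence $\beta_j\ge M_j$ for all $j\le i$. Summing along the arc, and using that $J$ is the identity on $\Lambda-\Lambda$, we obtain the inequality in (5) for $q\in\Lambda$.

Next, $c\ge M_0$. Indeed, $c=s(a)/t$ if $y=o$, and $9c/4\ge M$ otherwise. The component of $b$ in the span of $e_2,e_3$ has norm at most $c/2$. So, for $q\in\Gamma$, (9)–(12) give

$$\begin{aligned}(b,J(q-y))&=(b,o-y)+c\,(u(-1),q-o)+\varepsilon(b,\Phi(q-y))\\&\le f(o)-f(y)-c\big(c_0-\tfrac32\varepsilon\big)|q-o|\\&\le f(o)-f(y)-3|q-o|\le f(q)-f(y).\end{aligned}$$

Therefore $b\in Ay$. □

**Theorem 4.4.** *The operator $A$ is accretive in $E$ and satisfies the range condition (4). Moreover, $\overline{D(A)}=D$ is bounded, $x\in D$, and $A^{-1}0$ is the segment $[0,e_0]$.*

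*Proof.* The minimizers of $f$ form the segment $[0,e_0]$. By Lemma 2.2, it remains to show that $a\in R(I+tA)$ for $a\in D$ and $t>0$. This is clear for $a\in[0,e_0]$.

Every other $a\in\Gamma$ is admissible, with $\theta_0=\theta_1=\ell_2=\ell_3=0$ and $V'(\xi_2)>0$. So Lemmas 4.1 and 4.2 apply.

Every $a\in\Lambda$ is admissible, with $\theta_0=s(a)$, $\theta_1=1$ and $\theta_2=\xi_2=0$. By Lemma 4.3, we may assume $t\ge s(a)/M_0$. Then the last condition in (15) holds, because $|a-o|\le\frac32s(a)$.

On the first two segments, $\ell_3=0$, so the other conditions hold too. On the third segment, $\ell_2=30$, $0\le\ell_3\le1$ and $P_2=-2$. By (14), $\nu=2+\zeta+\nu'\ge2$. Hence

$$\zeta=\rho^2,\quad\text{and either}\quad(\rho=1,\ P_1\ge7)\quad\text{or}\quad5\rho+2\rho^3=P_1.\tag{16}$$

Thus $\rho\ge\ell_3/7$, the first two conditions in (15) hold, and Lemma 4.2 applies. □

## 5. Browder Type

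We first determine the behavior of the resolvents at $x$.

**Theorem 5.1.** *Let $E$, $A$ and $x$ be as in section 4, and let $t_n\to\infty$. Then $\{J_{t_n}x\}$ has no strongly convergent subsequence. If also $\sup_nt_{n+1}/t_n<\infty$, it does not converge weakly. Further, $t\mapsto J_tx$ is continuously differentiable for large $t$, and*

$$\lim_{t\to\infty}t\,\Big\|\frac d{dt}J_tx\Big\|=0.\tag{17}$$

*Proof.* Put $\Theta=s(x)=4+62/\varepsilon$ and

$$Q(\sigma)=\Theta(\sigma+1)+\sigma e^{\sigma+1/2}.$$

For $a=x$, we have $\ell_3=1$ and $V'=\kappa(tm-Q)$. By (16) and the choice of $M$, Lemma 4.2 applies for every $t\ge1$. For $t>\Theta$, the number $\tau=\tau(t)$ is determined by $tm(\tau)=Q(\tau)$, that is,

$$\log t=\log Q(\tau)+\int_0^\tau\frac{dr}{\kappa(r)}.$$

So $\tau(t)$ is smooth and increases to $\infty$, and

$$0\le t\tau'(t)\le\kappa(\tau(t))\to0.\tag{18}$$

Let $U(t)=(x,u(\tau(t)))-tg(\tau(t))$. By Lemma 4.1 (i), $U(t)\ge0$. As $(x,u(\tau(t)))\to0$, both $U(t)$ and $tg(\tau(t))$ tend to $0$. Since $V'(\tau(t))=0$, we also have $tU'(t)=-tg(\tau(t))\to0$. For large $t$, (16) gives

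$$J_tx=\rho(t)u(\tau(t))+\rho(t)^2e_0,\qquad5\rho(t)+2\rho(t)^3=\omega(\tau(t))+U(t).\tag{19}$$

Differentiating (19) and using (18), we get (17).

The $H$-component of $J_{t_n}x$ tends weakly to $0$, while its norm is eventually at least $1/7$. So no subsequence converges strongly.

If $t_{n+1}/t_n$ is bounded, (18) gives $\limsup_n(\tau(t_{n+1})-\tau(t_n))\le0$. Since $\tau(t_n)\to\infty$, both $0$ and $1$ are cluster points of $\sin^2\tau(t_n)$. By (19), $(J_{t_n}x,e_0)=\rho(t_n)^2$ does not converge. □

The following shows that (3) cannot be weakened to (4) in [10, Theorem 3.1], for any choice of parameters.

**Theorem 5.2.** *Let $E$, $A$ and $x$ be as in section 4. Let $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset(0,\infty)$ satisfy $\alpha_n\to0$ and $t_n=\lambda_n/\alpha_n\to\infty$. Then (2) determines a unique sequence $\{x_n\}$, and it has no strongly convergent subsequence. If $\sup_nt_{n+1}/t_n<\infty$, it does not converge weakly.*

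*Proof.* By Theorem 4.4 and Lemma 2.1, $x_n=\alpha_nx+(1-\alpha_n)J_{t_n}x$. As $D$ is bounded, $\|x_n-J_{t_n}x\|\to0$. Now apply Theorem 5.1. □

## 6. Halpern Type Iteration

The iterates in (1) may leave $D$, so we must also prove that they are defined. After that, we compare them with a Browder type sequence, following Halpern [6] and Lions [9]. The parameters below satisfy all the conditions of [10, Theorem 4.1].

**Theorem 6.1.** *Let $E$, $A$ and $x$ be as in section 4. Let $\lambda_n=1$ and $\alpha_n=(n+1)^{-\gamma}$, where $0<\gamma\le1$. Then the sequence (1) is well defined, has no strongly convergent subsequence, and does not converge weakly.*

*Proof.* Put $\alpha_0=1$. Since $\log(1+1/n)\le3/(2(n+1))$, we have

$$1\le\alpha_{n-1}/\alpha_n\le\min\{2,e^{3\alpha_n/2}\}.\tag{20}$$

We prove by induction that $x_n\in R(I+A)$ and

$$J_1x_n=\rho_nu(\tau_n)+\rho_n^2e_0,\qquad1/14\le\rho_n\le1,$$

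where $\tau_n\ge0$ satisfies

$$\tau_n=0\quad\text{or}\quad m(\tau_n)\ge\alpha_{n-1}Q(\tau_n),\tag{21}$$

$$m(\tau_n)\le\alpha_{n-1}\{Q(\tau_n)+1/\kappa(\tau_n)\}.\tag{22}$$

For $n=1$, this follows from Lemma 4.2 and (16) with $\tau_1=0$, because $m(0)=1<\Theta=Q(0)$.

Suppose it holds for $n$. Put $\alpha=\alpha_n$, $a=x_{n+1}$ and $t=1$. Then $a$ is admissible, with

$$(\theta_0,\theta_1,\theta_2)=(\alpha\Theta,\alpha,(1-\alpha)\rho_n),\qquad\xi_2=\tau_n,\qquad\ell_2=30\alpha,\qquad\ell_3=\alpha,$$

and

$$V'(\sigma)=\kappa(\sigma)\{m(\sigma)-\alpha Q(\sigma)\}-(1-\alpha)\rho_n(\sigma-\tau_n)k(\sigma-\tau_n).$$

By (21) and Lemma 4.1, there is $\tau=\tau_{n+1}$ satisfying (13). Put $\Delta=\tau-\tau_n\ge0$. We claim that (21) and (22) hold for $n+1$, and that

$$(1-\alpha)\rho_n\Delta k(\Delta)\le\alpha,\qquad\Delta\le1/2.\tag{23}$$

If $V'(\tau)<0$, then $\tau=\Delta=0$ and $m(0)<\alpha Q(0)$, so the claim is clear. Otherwise,

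$$\kappa(\tau)\{m(\tau)-\alpha Q(\tau)\}=(1-\alpha)\rho_n\Delta k(\Delta).\tag{24}$$

This gives (21) for $n+1$, and also (22) if $\Delta\le\alpha$. If $\Delta>\alpha$, then $1/\kappa>3/2$ and (20) give $m(\tau)\le m(\tau_n)\alpha/\alpha_{n-1}$. Since $Q+1/\kappa$ increases, (22) holds for $n+1$ in this case too. Together with (24), it yields the first part of (23). Further,

$$e^{\Delta/\kappa(\tau_n)}\le\frac{m(\tau_n)}{m(\tau)}\le2\Big(1+\frac1{\Theta\kappa(\tau_n)}\Big).$$

Hence $\Delta\le e^{-1/2}\log2+1/\Theta<1/2$, and the claim is proved.

By (23), $1-k(\Delta)\le\Delta k(\Delta)/2$. So Lemma 4.1 (i) gives

$$V(\tau)\ge\tfrac13\alpha\Theta\kappa(\tau)+(1-\alpha)\rho_nk(\Delta)-\alpha\kappa(\tau)\ge(1-\alpha)\rho_n-\alpha/2.$$

Therefore,

$$P_1\ge(1-\alpha)\rho_n+\alpha/2,\qquad P_2=(1-\alpha)\rho_n^2-2\alpha.\tag{25}$$

Take $\rho,\zeta,\nu,\nu'$ as in (14). Then $\rho\ge P_1-2\nu\ge(1-\alpha)\rho_n-2\nu$, and so

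$$(1-2\alpha)\rho_n^2-4\nu\le\rho_n^2+2\rho_n(\rho-\rho_n)\le\rho^2\le\zeta\le P_2+\nu.$$

It follows that $5\nu\ge\alpha(2-\rho_n^2)\ge\alpha$. In particular, $\zeta=\rho^2$.

If $\rho<1/14$, then $\nu'=0$ and $\nu=\rho^2-P_2\le3\alpha$. This gives

$$P_1\le(1-\alpha)\rho+7\alpha\rho<(1-\alpha)\rho_n+\alpha/2,$$

contrary to (25). So $\rho\ge1/14$, and the first two conditions in (15) hold. The third holds because $(1-\alpha)J_1x_n\in\Gamma$ is within distance $|x|$ of $a$. Lemma 4.2 completes the induction.

Now put $z_n=\alpha_nx+(1-\alpha_n)J_{1/\alpha_n}x$. By (17) and (20),

$$\|z_n-z_{n-1}\|=O(\alpha_{n-1}-\alpha_n)+o\big(\log(\alpha_{n-1}/\alpha_n)\big)=o(\alpha_n).$$

By Lemma 2.1, $z_n=\alpha_nx+(1-\alpha_n)J_1z_n$. As $J_1$ is nonexpansive,

$$\|x_{n+1}-z_n\|\le(1-\alpha_n)\|x_n-z_n\|\le(1-\alpha_n)\|x_n-z_{n-1}\|+o(\alpha_n).$$

Since $\sum\alpha_n=\infty$, we get $\|x_{n+1}-z_n\|\to0$. The conclusion follows from Theorem 5.2, applied to $\{z_n\}$. □

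## 7. Application

In a Hilbert space, every accretive operator has an m-accretive extension. The operator above has none, although it satisfies the range condition and the norm is nearly Hilbertian. Enlarging the space within the uniformly smooth class does not help.

**Theorem 7.1.** *Let $E$ and $A$ be as in section 4, and let $F$ be a uniformly smooth Banach space containing $E$ isometrically as a linear subspace. Then no m-accretive operator in $F$ contains $A$.*

*Proof.* Such an operator would have a zero, and its resolvents would agree with $J_t$ at $x$. By Reich's theorem [11], stated in section 1, $J_tx$ would converge strongly as $t\to\infty$. This contradicts Theorem 5.1. □

## References

[1] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math., 220(2017), 803-816.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274(2018), 3003-3032.

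[3] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 28(1978), 369-376.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[5] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Ration. Mech. Anal., 24(1967), 82-90.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73(1967), 957-961.

[7] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57(2004), 35-61.

[8] S. Kamimura and W. Takahashi, *Weak and strong convergence of solutions to accretive operator inclusions and applications*, Set-Valued Anal., 8(2000), 361-374.

[9] P.-L. Lions, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A, 284(1977), 1357-1359.

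[10] K. Nakajo, *Strong convergence to zeros of accretive operators in Banach spaces*, J. Nonlinear Convex Anal., 7(2006), 71-81.

[11] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., 75(1980), 287-292.

[12] A. Sipoş, *On quantitative metastability for accretive operators*, arXiv:2210.11131, 2022.

[13] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.

[14] W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl., 104(1984), 546-553.
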